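# ON THE ACCELERATION OF MODIFIED RELAXATION METHODS BY MATRIX RELAXATION FACTORS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Křížek [7] replaced the number $\omega$ of block overrelaxation by a matrix $Q$. For a quadratic function, his conditions of monotonicity say just that $I-Q$ is a contraction. He proved convergence, but the purpose of overrelaxation is speed. If $\mu$ is the smallest eigenvalue of the scaled Hessian, overrelaxation sometimes lowers the number of sweeps from the order $\mu^{-1}$ to the order $\mu^{-1/2}$. We ask whether a matrix factor can do this where a scalar cannot, and exactly when.

We study quadratic functions and periodic processes satisfying Křížek's conditions. For a nearly singular Hessian, obtained from a fixed semidefinite $n\times n$ matrix $A_0$ of nullity $d$, the answers are as follows.

* In the cyclic order, the best number of sweeps has the exact order $\mu^{-1/2}$ or $\mu^{-1}$, and a system of linear equations decides which (Theorem 4.2). For three blocks, the first case occurs if and only if the ranges of the three block columns of $A_0$ have no common nonzero vector (Theorem 4.3).
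* Suppose that $A_0$ is block irreducible and that some block has size at least two. Then some periodic order attains $\mu^{-1/2}$ if and only if $d\le n/2$ (Theorem 5.1).
* There is a $6\times6$ problem on which matrix factors attain $\mu^{-1/2}$ in the cyclic order, while scalar factors need $\mu^{-1}$ in every periodic order (Theorem 5.2).

For grid problems satisfying a local extrapolation inequality, we give explicit local factors which attain $\mu^{-1/2}$ in any ordering (Theorem 6.1). In the lexicographic ordering they improve on every stationary choice of scalar block factors. The gain is from $h^{-2}$ to $h^{-1}$ sweeps for a composite elastic body, and from $h^{-3}$ to $h^{-2}$ for the 13-point plate equation.

The scalar speed-up is Young's theorem for consistently ordered matrices [16], which is still the tool used in recent applications [9]. Garabedian [4] explained it by a damped wave equation, and Fix and Larsen [3] and Varga [14] extended it to classes of finite element matrices. The role of the skew part of the lower triangle in spectral bounds is known [14], [5]. For general matrices, the estimates of [11], [13] are of the order $\mu^{-1}$. Matrix factors also occur in the convergence theory of [2]. Nearly singular families are treated in [8] by changing the subspaces, which we keep fixed. We know of no earlier determination of the speed attainable with matrix factors.

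## 2. NOTATIONS AND DEFINITIONS

Let $\{1,\dots,n\}$ be partitioned into blocks $g_1,\dots,g_m$. We write $x_j$ for subvectors, $A_{ij}$ for submatrices, $(u\mid v)$ for the scalar product, and $\|\cdot\|$ for the Euclidean and spectral norms. Let $A$ be real, symmetric and positive definite, and put
$$f(x)=\tfrac12\|x\|_A^2=\tfrac12(x\mid Ax),\qquad r=Ax .$$
A general strictly convex quadratic is reduced to this form by a translation. Write
$$A=D+L+L^T,\qquad S=\tfrac12(L-L^T),$$
where $D$ is block diagonal and $L$ is strictly block lower triangular. Let $\mu$ be the smallest eigenvalue of $D^{-1}A$, and let $\mathcal K$ be the space of block diagonal skew-symmetric matrices.

A *step in the block $j$ with the factor $Q$* replaces $x_j$ by $x_j-c$, where $A_{jj}c=Qr_j$. The factor is *admissible* if $I-Q$ is a contraction in the $A_{jj}^{-1}$-norm. For quadratic $f$, the conditions (i)–(iii) of [7, Lemma 3.2] reduce to this. The factor is *symmetric* if $A_{jj}^{-1}Q$ is symmetric. A *scalar* factor $Q=\omega I$ is admissible for $0\le\omega\le2$. All factors below are admissible.

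The substitution $x\mapsto D^{1/2}x$ preserves these notions. Unless stated otherwise, we therefore assume $D=I$. A step then has $c=Qr_j$ with $\|I-Q\|\le1$, and it decreases $f$ by $\frac12(\|r_j\|^2-\|(I-Q)r_j\|^2)\ge0$.

An *order* is a sequence $j_1,\dots,j_p$ containing every block. A *periodic process* assigns a factor to each of the $p$ positions and repeats these steps. The order $1,\dots,m$ is called *cyclic*. If $T$ is the matrix of one period, the *halving time* is
$$\tau=\min\{k:\ \|T^k\|_A\le\tfrac12\}\le\infty .$$

A *nearly singular family* has the form
$$A_\varepsilon=(1-\varepsilon)A_0+\varepsilon D,\qquad 0<\varepsilon\le\tfrac12 ,$$
where $A_0$ is positive semidefinite and singular, and its block diagonal part $D$ is positive definite. Here $\mu=\varepsilon$, and every $A$ with $\mu\le\frac12$ belongs to such a family. We put $N=\ker A_0$ and $d=\dim N$, and denote by $L_0,S_0$ the matrices $L,S$ of $A_0$. We factor
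$$A_0=W^TW,\qquad W=(W_1,\dots,W_m):\mathbb R^n\to F=\mathbb R^{n-d}.$$
For $D=I$, each $W_j$ is an isometry onto a subspace $V_j\subset F$.

Fix an order and a class of factors, and let $\tau(\varepsilon)$ be the least halving time for $A_\varepsilon$. The factors may depend on $A_\varepsilon$ in any way. We say that the class *accelerates* if $\tau(\varepsilon)=O(\varepsilon^{-1/2})$ as $\varepsilon\to0$. We say that it *is slow* if $\tau(\varepsilon)\ge c/\varepsilon$ for some $c>0$. The constants may depend on $A_0$ and on the order.

## 3. LEMMAS ON THE HALVING TIME

Consider first the cyclic order. If the factor of the block $j$ is singular, any $x$ whose residual is supported in $g_j$ and lies in the kernel of that factor is left fixed, so $\tau=\infty$. Otherwise collect the factors into a block diagonal matrix $Q$ and write
$$Q^{-1}=\tfrac12I+G+K,\qquad G=G^T,\quad K\in\mathcal K .$$
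The inequality $\|I-Q\|\le1$ is equivalent to $Q^{-1}+Q^{-T}\succeq I$, that is, to $G\succeq0$. Symmetric factors are those with $K=0$. One sweep is given by
$$T=I-M^{-1}A,\qquad M=Q^{-1}+L=\tfrac12A+G+S+K. \tag{3.1}$$

**Lemma 3.1.** *Every periodic process with $\tau<\infty$ satisfies*
$$\|x\|_A\le2\tau\|x-Tx\|_A\quad\text{for all }x, \tag{3.2}$$
*and $\tau\ge(4p\sqrt\mu)^{-1}$. In the cyclic order, moreover,*
$$|(u\mid(S+K)w)|\le2\tau\|u\|_A\|w\|_A\quad\text{for all }u,w. \tag{3.3}$$

Proof. Each step is a contraction in the $A$-norm. Hence
$$\tfrac12\|x\|_A\le\|x-T^\tau x\|_A\le\tau\|x-Tx\|_A,$$
which is (3.2).

Let $Av=\mu v$ and $\|v\|=1$. A single step applied to $v$ moves it by at most $2\mu$ in the $A$-norm. Telescoping gives $\|v-Tv\|_A\le2p\mu$, while $\|v\|_A=\sqrt\mu$. This proves the second assertion.

In the cyclic order $(I-T)^{-1}=A^{-1}M$, so (3.2) gives $|(u\mid Mw)|\le2\tau\|u\|_A\|w\|_A$. The skew part of $M$ is $S+K$, and (3.3) follows. ∎

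Thus $\varepsilon^{-1/2}$ is the best possible order of magnitude for any fixed period. The next lemma uses the familiar device of adding a cross term to the energy of a damped oscillator.

**Lemma 3.2.** *Let $K\in\mathcal K$, and suppose that*
$$S+K=Y-Y^T,\qquad\|Yv\|\le\vartheta\|v\|_A\quad\text{for all }v .$$
*Let $\sigma>0$ satisfy $\sigma^2\ge2\vartheta^2+\|A\|/8$, and put $\gamma=\sigma\sqrt\mu$. Then the cyclic process with*
$$Q^{-1}=(\tfrac12+\gamma)I+K \tag{3.4}$$
*has $\tau\le19\sigma/\sqrt\mu$.*

Proof. Put $x^+=Tx$, $\delta=x-x^+$ and $\bar x=\frac12(x+x^+)$. By (3.1),
$$(\gamma I+Y-Y^T)\delta=A\bar x. \tag{3.5}$$
Multiplication by $\delta$ gives $f(x)-f(x^+)=\gamma\|\delta\|^2$.

Let $\Psi(x)=\frac\gamma2\|x\|^2+(x\mid Yx)$. Then
$$\Psi(x)-\Psi(x^+)=\gamma(\bar x\mid\delta)+(\bar x\mid Y\delta)+(\delta\mid Y\bar x).$$
Multiplying (3.5) by $\bar x$, we obtain
$$\|\bar x\|_A^2=\Psi(x)-\Psi(x^+)-2(Y\bar x\mid\delta)\le\Psi(x)-\Psi(x^+)+\tfrac12\|\bar x\|_A^2+2\vartheta^2\|\delta\|^2 .$$
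Also
$$f(x^+)\le\tfrac12\bigl(f(x)+f(x^+)\bigr)=\tfrac12\|\bar x\|_A^2+\tfrac18\|\delta\|_A^2 .$$
Together these give
$$f(x^+)\le\Psi(x)-\Psi(x^+)+\frac{\sigma^2}{\gamma}\bigl(f(x)-f(x^+)\bigr).$$
Sum this inequality along the sequence $T^kx$. The sequence is bounded, so $\sum_k f(T^kx)$ converges, and therefore $\Psi(T^kx)\to0$. Since $\Psi(x)\le(\gamma/\mu+2\vartheta/\sqrt\mu)f(x)$, we get
$$k\,f(T^kx)\le\sum_{i\ge1}f(T^ix)\le\frac{2\sigma+2\vartheta}{\sqrt\mu}f(x)\le\frac{4\sigma}{\sqrt\mu}f(x).$$
Hence $\tau\le\lceil16\sigma/\sqrt\mu\rceil$. Finally $3\sigma/\sqrt\mu\ge1$, because $\|A\|\ge\mu$. ∎

## 4. CYCLIC RELAXATION METHOD

We begin with an arbitrary matrix $A$. For $b\ge0$, let $\tau_b$ be the least halving time among the factors with $\|K\|\le b$. Define
$$\Theta_b=\min\{\|A^{-1/2}(S+K)A^{-1/2}\|:\ K\in\mathcal K,\ \|K\|\le b\},$$
which is the value of a convex problem.

**Theorem 4.1.** *For the cyclic order,*
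$$\tfrac12\Theta_b\le\tau_b\le41\Bigl(\frac{\|A\|+(\|S\|+b)\Theta_b}{\mu}\Bigr)^{1/2}.$$
*In particular, fix $b$ and take any sequence of problems, of any dimensions, with $\mu\to0$ and with $\|A\|$, $\|S\|$ bounded. Then $\tau_b=o(1/\mu)$ if and only if $\Theta_b=o(1/\mu)$.*

Proof. The lower bound is (3.3). For the upper bound take a minimizing $K$ and put $R=S+K$. If $R=0$, use Lemma 3.2 with $Y=0$. Otherwise let $\Pi$ be an orthogonal projector, let $\Pi'=I-\Pi$, and put
$$Y=(I-\tfrac12\Pi)R\Pi+\tfrac12\Pi'R\Pi'. \tag{4.1}$$
Then $Y-Y^T=R$. Choose for $\Pi$ the spectral projector of $A$ belonging to $[s,\infty)$. This gives
$$\|Yv\|\le\bigl(\|R\|s^{-1/2}+\tfrac12\Theta_bs^{1/2}\bigr)\|v\|_A .$$
With $s=\|R\|/\Theta_b$, Lemma 3.2 applies with $\vartheta=\frac32(\|R\|\Theta_b)^{1/2}$. ∎

For a nearly singular family the two bounds can be made to meet, with no restriction on $K$.

**Theorem 4.2.** *Consider a nearly singular family in the cyclic order. If there is a $K\in\mathcal K$ with*
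$$(u\mid(S_0+K)w)=0\quad\text{for all }u,w\in N, \tag{4.2}$$
*then $\tau(\varepsilon)\asymp\varepsilon^{-1/2}$. Otherwise $\tau(\varepsilon)\asymp\varepsilon^{-1}$. For symmetric factors, and for scalar factors, the same alternative holds with $K=0$ in (4.2).*

Proof. The matrix $S$ of $A_\varepsilon$ is $(1-\varepsilon)S_0$. Suppose that (4.2) holds. Use (4.1) with $R=(1-\varepsilon)(S_0+K)$ and with $\Pi$ the projector onto $N^\perp$. The last term of (4.1) vanishes. Hence $\|Yv\|\le\|R\|\,\|\Pi v\|\le\vartheta\|v\|_{A_\varepsilon}$, with $\vartheta$ independent of $\varepsilon$. Lemma 3.2, applied with $(1-\varepsilon)K$, and Lemma 3.1 give $\tau(\varepsilon)\asymp\varepsilon^{-1/2}$. If $K=0$, the factor (3.4) is scalar.

Suppose that (4.2) has no solution in the class considered. The restrictions to $N$ of the permitted forms $K$ make up a linear space, and the restriction of $S_0$ has a positive distance from it. So there is a $c>0$ such that, for every permitted $K$, some unit vectors $u,w\in N$ satisfy
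$$|(u\mid((1-\varepsilon)S_0+K)w)|\ge c .$$
Both vectors have $A_\varepsilon$-norm $\sqrt\varepsilon$, and (3.3) gives $\tau(\varepsilon)\ge c/(2\varepsilon)$. The matching upper bound is Lemma 3.2 with $K=0$, $Y=S/2$ and $\vartheta=\|S\|/(2\sqrt\varepsilon)$. ∎

By means of the isometries $W_j$, identify $N$ with the set of tuples $(u_1,\dots,u_m)$ such that $u_j\in V_j$ and $\sum u_j=0$. Then
$$2(u\mid S_0w)=\sum_{i>j}\bigl[(u_i\mid w_j)-(u_j\mid w_i)\bigr]. \tag{4.3}$$
For $m=2$ this vanishes, in agreement with Young's theorem.

**Theorem 4.3.** *Let $m=3$. Matrix factors accelerate the cyclic order if and only if $V_1\cap V_2\cap V_3=\{0\}$. Equivalently, the ranges of the three block columns of $A_0$ have no common nonzero vector.*

Proof. The two formulations agree because $W^T$ is injective.

Let $e\ne0$ lie in all three spaces. Take $u=(e,-e,0)$ and $w=(e,0,-e)$. For each $j$ the vectors $u_j,w_j$ are collinear, so $(u\mid Kw)=0$ for all $K\in\mathcal K$. On the other hand, (4.3) equals $-\|e\|^2$. Thus (4.2) has no solution.

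Now let the intersection be trivial, and put $N_j=\{u\in N:u_j=0\}$. The sum $N_1+N_2+N_3$ is direct. Indeed,
$$(0,a,-a)+(-b,0,b)+(c,-c,0)=0$$
implies $a=b=c\in V_1\cap V_2\cap V_3$. Extend bases of $N_1,N_2,N_3$ to a basis of $N$, and let $\varphi_1,\dots,\varphi_d$ be the dual basis.

For any two indices $\alpha,\beta$ there is a $j$ such that neither of the corresponding basis vectors was taken from $N_j$. Then $\varphi_\alpha$ and $\varphi_\beta$ vanish on $N_j$, so they are linear functions of $u_j$ alone. Hence $\varphi_\alpha\wedge\varphi_\beta$ is the restriction of a member of $\mathcal K$. These forms span all skew forms on $N$, so (4.2) is solvable. ∎

**Theorem 4.4.** *Let all blocks have size two, and let $d\ge1$ and $m\ge3\lceil d/2\rceil$. For almost every $d$-dimensional subspace $N$, and almost every positive semidefinite $A_0$ with kernel $N$, the following holds in the cyclic order. Matrix factors accelerate if and only if $d(d-1)/2\le m$. Scalar factors accelerate if and only if $d=1$.*

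Proof. The condition (4.2) is invariant under block scaling, so we do not assume $D=I$. Let the columns of $\Phi$ be a basis of $N$, and let $\Phi_j$ be the $2\times d$ blocks of $\Phi$. For almost every $\Phi$ any $d$ rows are independent, and then $D$ is positive definite.

The matrices $\Phi^TK\Phi$, $K\in\mathcal K$, form the span of the $m$ exterior products of the two rows of $\Phi_j$. Exterior products of coordinate vectors are a basis of the skew $d\times d$ matrices. So if $m\ge d(d-1)/2$, these $m$ products span the whole space for some $\Phi$, and hence for almost every $\Phi$. Then (4.2) is solvable. For $d=1$ it holds with $K=0$.

In the remaining cases there is a skew matrix $J\ne0$ orthogonal to all permitted $\Phi^TK\Phi$. The condition (4.2) then forces
$$\ell(A_0)=\operatorname{tr}(J^T\Phi^TL_0\Phi)=0 .$$
Now $\ell$ is a linear function on the symmetric matrices that annihilate $N$. It suffices to show that it is not identically zero. For $w\perp N$ and $p_j=\Phi_j^Tw_j$ we have
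$$\ell(ww^T)=\sum_{i>j}(p_i\mid Jp_j).$$
Divide the blocks into three consecutive groups, each with at least $d$ coordinates. On each group choose $w$ as a linear function of a prescribed sum of the $p_j$ over that group. Prescribe the sums $a$, $b$ and $-a-b$. Then $w\perp N$, and
$$\ell(ww^T)=(b\mid Ja)+q_1(a)+q_2(b)+q_3(a+b)$$
with quadratic forms $q_i$. The part bilinear in $(a,b)$ is the sum of a nonzero skew form and a symmetric form. Therefore it is not zero. ∎

## 5. PERIODIC RELAXATION METHOD

We now allow blocks to be repeated within a period. Write the residual as
$$r=W^Ty+z,\qquad y\in F,\quad z\in N .$$
Since $W A_\varepsilon^{-1}W^T=I+O(\varepsilon)$, we have
$$\|x\|_{A_\varepsilon}^2=(1+O(\varepsilon))\|y\|^2+\varepsilon^{-1}\|z\|^2. \tag{5.1}$$
A step subtracts from $r$ the $j$-th block column of $A_\varepsilon$ multiplied by $Qr_j$. Up to a matrix of norm $O(\varepsilon\|Q\|)$, it is therefore the map
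$$y\mapsto y-W_jQ(W_j^Ty+z_j),\qquad z\mapsto z. \tag{5.2}$$
A product of the maps (5.2) has the form $(y,z)\mapsto(Uy+Bz,z)$. We denote it by $(U,B)$ and call it the *reduced map* of the sequence of steps.

**Lemma 5.1.** *Suppose that the reduced map of one period has a fixed point with $\|z\|=1$ and $\|y\|\le C$. Then $\tau\ge c/\varepsilon$, where $c>0$ depends only on $A_0$, $p$ and $C$.*

Proof. All factors have norm at most 2, so the corresponding residual changes by $O(\varepsilon)$ in one period. By (5.1), $\|x-Tx\|_{A_\varepsilon}=O(\varepsilon^{1/2})$ and $\|x\|_{A_\varepsilon}\ge\varepsilon^{-1/2}$. Apply (3.2). ∎

We call $A_0$ *block irreducible* if the graph on the blocks, with an edge whenever $W_i^TW_j\ne0$, is connected.

**Lemma 5.2.** *Let $A_0$ be block irreducible, and let some block have size at least two. Then for every linear map $B:N\to F$ there is a finite sequence of steps, each with $I-Q$ orthogonal, whose reduced map is $(I,B)$.*

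Proof. If $C=I-Q$ is orthogonal, (5.2) multiplies $W_j^Ty+z_j$ by $C$ and preserves the component of $y$ orthogonal to $V_j$. For fixed $j$ these maps form a group. Hence their finite products, over all $j$, form a matrix group $\mathcal G$, and every $U$ occurring in $\mathcal G$ is orthogonal.

By Yamabe's theorem [15], an arcwise connected subgroup of a Lie group is a Lie subgroup. Applied to the path component of the identity, it shows that
$$\mathfrak g=\{X:\ e^{tX}\in\mathcal G\text{ for all real }t\}$$
is a Lie algebra. It is invariant under conjugation by $\mathcal G$. Its elements are maps $(y,z)\mapsto(\xi y+\eta z,0)$ with $\xi$ skew, which we write as $\langle\xi,\eta\rangle$. Let $\mathfrak l$ be the set of all $\xi$ that occur, and let $\mathfrak t=\{\eta:\langle0,\eta\rangle\in\mathfrak g\}$. The exponential of $\langle0,\eta\rangle$ is $(I,\eta)$. So we have to prove that $\mathfrak t$ contains every linear map $N\to F$.

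*Step 1. The matrices $U$ span all operators on $F$.* Their span is an algebra containing $W_j(I-C)W_j^T$ for all orthogonal $C$. It therefore contains $W_jXW_j^T$ for all $X$. Taking products along paths of the connected graph, we obtain $W_iXW_j^T$ for all $i,j,X$. These span all operators, since $\sum V_j=F$.

*Step 2. Consequences.* Conjugation by $(U,B)$ takes $\langle0,\eta\rangle$ to $\langle0,U\eta\rangle$. So $\mathfrak t$ is closed under left multiplication by all operators on $F$. It thus consists of all maps vanishing on the common kernel $N'$ of its members, and we must show $N'=\{0\}$.

A block of size at least two supplies a one-parameter group of rotations, so $\mathfrak l\ne\{0\}$. The common kernel of $\mathfrak l$ is invariant under all $U$. By Step 1 it is zero.

*Step 3. A fixed point.* Let $z\in N'$. For $\langle\xi,\eta\rangle\in\mathfrak g$, the vector $c(\xi)=\eta z$ depends only on $\xi$, and
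$$c([\xi,\xi'])=\xi c(\xi')-\xi'c(\xi).$$
We use the Casimir argument from Whitehead's lemma. Let $\xi_a$ be a basis of $\mathfrak l$, orthonormal for the trace scalar product. The operator $\Omega=\sum\xi_a^2$ commutes with $\mathfrak l$, and it is negative definite by Step 2. For $\xi\in\mathfrak l$,
$$\xi\sum_a\xi_ac(\xi_a)=\sum_a\Bigl([\xi,\xi_a]c(\xi_a)+\xi_ac([\xi,\xi_a])\Bigr)+\Omega c(\xi)=\Omega c(\xi).$$
The middle sum vanishes because $[\xi,\cdot\,]$ has a skew matrix in this basis. Hence $y=-\Omega^{-1}\sum\xi_ac(\xi_a)$ satisfies $\xi y+c(\xi)=0$ for all $\xi\in\mathfrak l$.

So $(y,z)$ is annihilated by $\mathfrak g$, and by Step 2 it is the only such vector with second component $z$. The group $\mathcal G$ normalizes $\mathfrak g$ and preserves second components. It therefore fixes $(y,z)$. Taking $C=-I$ in each block, we find $W^Ty+z=0$. Since $W^Ty\perp N$, it follows that $z=0$. ∎

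**Theorem 5.1.** *Consider a nearly singular family.*

(a) *If $d>n/2$, then matrix factors are slow in every order.*

(b) *If $d\le n/2$, $A_0$ is block irreducible, and some block has size at least two, then there is an order in which matrix factors accelerate.*

Proof. (a) Here $\dim N>\dim F$, so for every reduced map there is a unit vector $z$ with $Bz=0$. Lemma 5.1 applies with $y=0$.

(b) Choose an injective $B:N\to F$, and take the sequence of steps given by Lemma 5.2. It does not depend on $\varepsilon$, and in the variables $(y,z)$ its true matrix is a polynomial in $\varepsilon$ with constant term $(I,B)$. In the variables $y$ and $\zeta=z/\sqrt\varepsilon$, this matrix becomes
$$I+\sqrt\varepsilon\begin{pmatrix}0&B\\B'&0\end{pmatrix}+O(\varepsilon)$$
for some $B'$. These steps preserve the $A_\varepsilon$-norm. By (5.1), that norm is the Euclidean norm of $(y,\zeta)$ up to a factor $1+O(\varepsilon)$. Hence $B'=-B^T$.

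Complete the period by one cyclic sweep with $Q=\sqrt\varepsilon\,I$. By (5.2), its matrix in the variables $(y,\zeta)$ is $I-\sqrt\varepsilon\operatorname{diag}(WW^T,0)+O(\varepsilon)$. The whole period has the matrix
$$I+\sqrt\varepsilon\,X+O(\varepsilon),\qquad X=\begin{pmatrix}-WW^T&B\\-B^T&0\end{pmatrix}.$$
Let $(y,\zeta)$ be a complex unit eigenvector of $X$. Its eigenvalue has real part $-\|W^Ty\|^2$. This is negative, since $y=0$ would imply $B\zeta=0$ and so $\zeta=0$.

Choose $t>0$ with $\|e^{tX}\|<\frac14$. As $\varepsilon\to0$, the power $\lceil t/\sqrt\varepsilon\rceil$ of the period matrix tends to $e^{tX}$. Thus $\tau(\varepsilon)\le\lceil t/\sqrt\varepsilon\rceil$ for small $\varepsilon$. ∎

**Remark 5.1.** The proof of (b) gives no bound on the period. It also leaves open the case $d\le n/2$ when all blocks have size one.

Finally we show that repetition of blocks cannot replace the matrix factor. Let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^3$ with $(e_i\mid e_j)=t$ for $i\ne j$, where $t\in(0,1)$ is transcendental. Let the two columns of $W_j$ be an orthonormal basis of $e_j^\perp$. Then $A_0=W^TW$ is a $6\times6$ matrix with three blocks of size two, and $\dim N=\dim F=3$.

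**Theorem 5.2.** *For this family, matrix factors accelerate the cyclic order, while scalar factors are slow in every order.*

Proof. The vectors $e_j$ are independent, so the first assertion is Theorem 4.3.

A step with $\omega=2$ has $U=-\sigma_j$, where $\sigma_j$ is the reflection along $e_j$. We first show, in the manner of Hausdorff [6], that a nonempty product $\sigma_{j_q}\cdots\sigma_{j_1}$ with distinct adjacent indices is never $\pm I$. On a vector $\sum a_le_l$, the reflection $\sigma_j$ replaces $a_j$ by $-a_j-2t\sum_{l\ne j}a_l$. Apply the product to $e_i$ with $i\ne j_1$. By induction, the coefficient of $e_{j_q}$ is an integer polynomial in $t$ of degree exactly $q$, and the other coefficients have smaller degree. As $t$ is transcendental, this coefficient is not $0$ or $\pm1$.

The reduced map of a step with $\omega=2$ is an involution. Hence a product $(U',B')$ of steps with $\omega\in\{0,2\}$ has $U'=I$ only if the steps cancel in pairs, and then $B'=0$. For a fixed order there are finitely many such products, so all of them satisfy $\|B'\|\le C\|I-U'\|$. Here and below, $C$ denotes constants independent of the factors and of $\varepsilon$.

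Now take arbitrary factors $\omega_a\in[0,2]$, with reduced map $(U,B)$, and put $\delta=\sum_a\min(\omega_a,2-\omega_a)\le p$. Rounding each factor to the nearer of 0 and 2 gives a product $(U',B')$ with
$$\|U-U'\|+\|B-B'\|\le C\delta .$$
Moreover $\det U=\prod_a(1-\omega_a)^2\le e^{-2\delta}$. So $\|I-U\|\ge1-e^{-2\delta/3}$, which gives $\delta\le C\|I-U\|$. Combining these inequalities, we obtain
$$\|B\|\le C\|I-U\|. \tag{5.3}$$
If $B$ is singular, Lemma 5.1 applies with $y=0$. Otherwise choose a unit vector $y$ with $\|(I-U)y\|=\|I-U\|$, and put $z=B^{-1}(I-U)y$. Then $(y,z)$ is a fixed point, and $\|z\|\ge1/C$ by (5.3). After normalization, Lemma 5.1 applies again. ∎

## 6. CYCLIC RELAXATION METHOD FOR GRID PROBLEMS

In this section we do not assume $D=I$, and we put $\|v_j\|_j^2=(v_j\mid A_{jj}v_j)$. Blocks $i\ne j$ are *neighbours*, written $i\sim j$, if $A_{ij}\ne0$. The factors below compensate the skew part of a block row sum. They are related to Axelsson's use of row sums in generalized SSOR [1].

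**Theorem 6.1.** *Let each block have at most $q$ neighbours. Suppose that there are matrices $P_{ji}$ such that*
$$\sum_i\sum_{j\sim i}\|v_j-P_{ji}v_i\|_j^2\le b^2\|v\|_A^2\quad\text{for all }v. \tag{6.1}$$
*Number the blocks in any way, and put*
$$\Lambda_i=\sum_{j\sim i,\ j<i}A_{ij}P_{ji},\qquad\sigma^2=\tfrac12qb^2+\tfrac18(q+1).$$
*Then the cyclic process whose correction in the block $i$ solves*
$$\Bigl[\bigl(\tfrac12+\sigma\sqrt\mu\bigr)A_{ii}+\tfrac12(\Lambda_i^T-\Lambda_i)\Bigr]c=r_i \tag{6.2}$$
*has admissible factors, and $\tau\le19\sigma/\sqrt\mu$.*

Proof. The statement is invariant under block scaling, so let $D=I$. Then $\|A_{ij}\|\le1$ and $\|A\|\le q+1$. Put
$$\Lambda=\operatorname{diag}(\Lambda_i),\qquad K=\tfrac12(\Lambda^T-\Lambda),\qquad Y=\tfrac12(L-\Lambda).$$
We have $S+K=Y-Y^T$ and
$$(Yv)_i=\tfrac12\sum_{j\sim i,\ j<i}A_{ij}(v_j-P_{ji}v_i).$$
By (6.1), $\|Yv\|^2\le\frac14qb^2\|v\|_A^2$. Lemma 3.2 finishes the proof. ∎

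For comparison we use (3.3) with $K=0$, which is also invariant under block scaling. Every cyclic process with symmetric factors, and in particular with a separate scalar factor in each block, satisfies
$$\tau\ge\frac{|(u\mid Sw)|}{2\|u\|_A\|w\|_A}. \tag{6.3}$$
In both examples, $\phi\ne0$ is a fixed smooth function with compact support in the open unit square. The lexicographic ordering runs from left to right and from bottom to top.

**Example 6.1 (a composite elastic body).** Divide the unit square into squares of side $h$, and cut each along its rising diagonal. Use linear elements, clamped boundary values, and the two displacements at a node as a block. The energy is
$$\int 2|\operatorname{sym}\nabla v|^2+\lambda(\operatorname{div}v)^2 ,$$
where $\lambda=\lambda_1\ge0$ on the upper triangles, $\lambda=\lambda_2\ge0$ on the lower ones, and $\lambda_1\ne\lambda_2$.

The energy dominates $\int|\nabla v|^2$. Hence (6.1) holds with $P_{ji}=I$ and $b$ independent of $h$, and $\mu\ge ch^2$. The process (6.2) has $\tau=O(h^{-1})$ in every ordering.

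If $\varphi_i$ are the nodal basis functions, then
$$(A_{ij})_{12}-(A_{ij})_{21}=\int(\lambda-1)\det(\nabla\varphi_i,\nabla\varphi_j).$$
Over a triangle containing both nodes, the determinant integrates to $\frac12$ if $j$ follows $i$ counterclockwise, and to $-\frac12$ otherwise. The difference is therefore $\frac12(\lambda_1-\lambda_2)$ for the western and southern neighbours of $i$, and the opposite number for the south-western one.

Let $u$ and $w$ interpolate $(\phi,0)$ and $(0,\phi)$. In the lexicographic ordering,
$$2(u\mid Sw)=\tfrac12(\lambda_1-\lambda_2)h^{-2}\Bigl(\int\phi^2+o(1)\Bigr),\qquad\|u\|_A\|w\|_A=O(1).$$
By (6.3), symmetric factors need $\tau\ge ch^{-2}$.

**Example 6.2 (the plate equation).** Let $A$ be the 13-point biharmonic matrix, with coefficients $20,-8,2,1$, on a square grid of spacing $h$ with an even number of points per side. Grid functions are extended by zero. Take $2\times2$ squares of points as blocks.

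By summation by parts, $\|v\|_A^2$ is the sum of the squares of the second differences of $v$, with the mixed ones counted twice. Two applications of the discrete Poincaré inequality give $\mu\ge ch^4$. Let $P_{ji}v_i$ be the values on the block $j$ of the affine least squares fit to $v_i$. The expression $v_j-P_{ji}v_i$ vanishes for affine $v$. It is therefore bounded by the second differences on the $6\times6$ patch around the block $i$. This proves (6.1) with $b$ independent of $h$, and (6.2) has $\tau=O(h^{-2})$ in every ordering. For two-line blocks with scalar factors, see Parter [12].

Let $u,w$ sample $\phi\cos\xi_1$ and $\phi\sin\xi_1$ at the points $\xi=h\nu$, $\nu\in\mathbb Z^2$. In the lexicographic ordering of the blocks,
$$2(u\mid Sw)=-\sum A_{\nu\nu'}\,\phi(h\nu)\phi(h\nu')\sin\bigl(h(\nu_1-\nu_1')\bigr),$$
where $\nu$ lies in a later block than $\nu'$.

We compute $\sum A_{\nu\nu'}(\nu_1-\nu_1')$ per block. Pairs in different block rows cancel by symmetry. Across the vertical side of a block, the offsets $(1,0)$, $(2,0)$ and $(1,\pm1)$ contribute $-16$, $8$ and $4$, for a total of $-4$. There are about $1/(4h^2)$ blocks, so
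$$2(u\mid Sw)=h^{-1}\Bigl(\int\phi^2+o(1)\Bigr),\qquad\|u\|_A\|w\|_A=O(h^2).$$
By (6.3), symmetric factors need $\tau\ge ch^{-3}$.

**Remark 6.1.** For a nonquadratic $f$ as in [7], the cyclic upper bounds give asymptotic rates. Let $A$ be the Hessian at the minimizer, and use the factors (3.4) or (6.2). They make $I-Q$ a strict contraction, so Křížek's conditions hold near the minimizer. The derivative of the sweep at the minimizer is $T$. By Ostrowski's theorem [10, 10.1.3–10.1.4], the process converges locally with asymptotic factor equal to the spectral radius of $T$, which is at most $2^{-1/\tau}$. We make no claim about global rates for nonquadratic functions, or about nonperiodic factors.

## Summary

We determine when monotone block relaxation with periodic matrix factors attains the square-root speed-up on a nearly singular family of quadratic problems. In the cyclic order, a linear condition on the kernel of the limiting Hessian is necessary and sufficient. If the problem is block irreducible and some block has size at least two, a suitable periodic order exists exactly when the kernel has at most half the total dimension. A six-dimensional problem is accelerated by matrix factors, but by scalar factors in no periodic order. Explicit local factors give the speed-up for grid problems that satisfy a local extrapolation inequality. These include an elasticity problem and a plate problem on which lexicographic block overrelaxation with stationary scalar factors provably does not attain it.
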